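\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}

\newcommand{\R}{\boldsymbol{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\Gam}{\overline{\Gamma}{}^*}

\begin{document}

\title{Latent Capacity Region With Confidential Common Messages: The Role of Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a $K$-user broadcast channel can deliver a message to every subset of the users at given rates, while any coalition of at most $T$ users learns asymptotically nothing per channel use about the messages addressed to none of its members. We ask which other rate vectors must then be achievable with the same secrecy, whatever the channel is. For $T=K-1$ and $T=K-2$ we determine this region for every $K$ and arbitrary rates, and it is an explicit polytope. When the rates depend only on the cardinalities of the subsets, we determine it for every $K$ and $T$. Without symmetry the threshold $K-2$ is sharp. If $T=K-3$ and $K\geq 25$, or if $1\leq T\leq K-3$ and $K\geq 124$, some such region has the normalized almost entropic region of four variables as an affine section, and is thus not a polytope. For $T=K-3$, with $K$ part of the input, membership in the region is undecidable.
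\end{abstract}

\begin{IEEEkeywords}
Broadcast channel, collusion, common message, confidential message, latent capacity region.
\end{IEEEkeywords}

\section{Introduction}

The capacity region of a broadcast channel with many users is rarely known, yet part of its shape can be deduced without looking at the channel. A code that delivers a message to every subset of the users may be treated as a bundle of noiseless links, into which other messages can be coded. The rate vectors that one achievable vector $\R^*$ guarantees on every channel form the multicast region of Grokop and Tse \cite{GrokopTse}, who found it for two and three users. Tian \cite{Tian} named it the \textit{latent capacity region} and found it for $K$ users with symmetric rates. In that case it is generated by pairwise exchanges between messages of different cardinalities. The symmetric region was later described by inequalities \cite{SalimiPoly,SalimiCut}, and its achievability was rederived through superposition coding \cite{RomeroISIT,Romero}.

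These works allow any user to overhear any message. The question we take up is the following: if $\R^*$ is achievable with \textit{confidential} messages, which other confidential rate vectors does it imply?

The most familiar rate transfer fails at once. With two users, a common bit can no longer be given to user 1 as an individual bit, because user 2 would read it. With three users who do not collude, the transfer returns at a higher price. The bit is written as the sum of two random bits, which are sent as the messages for $\{1,2\}$ and $\{1,3\}$. The answer therefore depends on the number $T$ of users who may collude, and $T=0$ is the original problem.

We prove three results. Firstly, for $T\geq K-2$ we find the region for all $K$, with no symmetry assumption. Strong collusion thus makes the problem easier. Secondly, for symmetric rates we find the region for all $K$ and $T$. Pairwise exchanges remain sufficient: the up-exchange rates of \cite{Tian} are unchanged, while the down-exchange rates become those of a system with $K-T$ users. At $T=0$ our argument gives a short converse for the theorem in \cite{Tian}. Thirdly, for large $K$ the first result has no polyhedral counterpart at any $T$ between $1$ and $K-3$. This may be unexpected at $T=K-3$, since only three users remain outside a maximal coalition, and the three-user region without secrecy is cut out by fifteen inequalities \cite{GrokopTse}. Nevertheless, the constraints from different triples together can express that a given vector is a limit of entropy vectors.

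The problem reduces to a secrecy problem on a combination network, and several of its relatives have been studied. The closest is distributed multi-user secret sharing \cite{Soleymani}, whose capacity region was found under two privacy conditions in \cite{Khalesi} and \cite{Wu}. In those two papers every message has a single recipient and the users do not collude. Individual messages with an external wiretapper are treated in \cite{Agarwal}. In secure groupcast \cite{Sun}, the subsets of users hold keys and a public channel is available; the main results there, including one for symmetric keys, concern a single message. Here all $2^K-1$ messages are present together.

Our codes use known components, namely superposition along the inclusion order \cite{RomeroISIT,Romero}, the MDS codes of \cite{Tian}, and coset coding \cite{Ozarow}. The idea of embedding entropy vectors into a capacity region is due to Chan and Grant \cite{ChanGrant}, in the setting of multi-source network coding. What is new here is the matching converses, and an embedding that works on a single-source broadcast channel when all but three users may collude.

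\section{Problem Definition and Preliminaries}

Let $K\geq 2$, $0\leq T\leq K-1$ and $\I_K=\{1,\ldots,K\}$. For $V\subseteq\I_K$, let $\PP_V$ be the family of non-empty subsets of $V$, and let $\PP=\PP_{\I_K}$. Define
\begin{align*}
\SSS_U=\{A\in\PP:A\cap U\neq\emptyset\},\qquad \SSS_k=\SSS_{\{k\}}.
\end{align*}
A rate vector is $\R=(R_A:A\in\PP)$ with non-negative entries. For $\F\subseteq\PP$ we write $R(\F)=\sum_{A\in\F}R_A$ and $W_\F=(W_A:A\in\F)$. We write $x^+=\max(x,0)$, and omit braces in examples. A \textit{coalition} is a set $U\subseteq\I_K$ with $1\leq|U|\leq T$.

A broadcast channel $p$ specifies a transition probability $p(y_1^n,\ldots,y_K^n|x^n)$ for every $n$. As in \cite{Tian}, it need not be memoryless.

\begin{definition}
A code of length $n$ has mutually independent messages $W_A$, $A\in\PP$, where $W_A$ is uniform on $\{0,1\}^{m_A}$. The encoder may use private randomness, and user $k$ estimates $W_{\SSS_k}$ from $Y_k^n$. The leakage to $U$ is $I(W_{\PP\setminus\SSS_U};Y_U^n|W_{\SSS_U})$, where $Y^n_U=(Y^n_k:k\in U)$.
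\end{definition}

\begin{definition}
The region $\C_{p,T}$ consists of the rate vectors $\R$ for which there are codes of lengths $n=1,2,\ldots$ such that $\liminf m_A/n\geq R_A$ for all $A$, the probability of any decoding error vanishes, and the leakage to every coalition is $o(n)$.
\end{definition}

This region is closed, by a diagonal argument. Turning message bits into private randomness does not increase any leakage, so we may assume $m_A/n\rightarrow R_A$ when convenient.

\begin{definition}
The latent capacity region implied by $\R^*$ under $T$-collusion is
\begin{align*}
\C_T(\R^*)=\bigcap_{p:\,\R^*\in\C_{p,T}}\C_{p,T}.
\end{align*}
\end{definition}

Let $p^*$ be the deterministic channel used in \cite{GrokopTse,Tian}. It has one link for every $A\in\PP$. In $n$ uses this link carries a string $X_A$ of $\lfloor nR^*_A\rfloor$ bits, which is seen by exactly the users in $A$. We call $R^*_A$ the capacity of the link.

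\begin{lemma}\label{lemma:universal}
$\C_T(\R^*)=\C_{p^*,T}$.
\end{lemma}

Some care is needed here, since a secure code is guaranteed to work only for independent uniform messages, and the strings $X_A$ are dependent. The proof is given in the Appendix.

We shall use two closure properties. By definition, $\R'\in\C_T(\R^*)$ and $\R\in\C_T(\R')$ imply $\R\in\C_T(\R^*)$. By Lemma \ref{lemma:universal}, the pairs $(\R^*,\R)$ with $\R\in\C_T(\R^*)$ form a convex cone, since block lengths can be rescaled and independent codes can be run side by side.

For the converse proofs, suppose $\R\in\C_T(\R^*)$, take a corresponding sequence of codes on $p^*$, and let $Z_A=(W_A,X_A)$. Divide all joint entropies of the messages and links by $n$, and pass to a subsequence along which they converge. In converse proofs, $H$ and $I$ denote these limits, and independence, written $\perp$, means that the limiting mutual information is zero. The limits obey the chain rule and Shannon's inequalities. The problem definition and Fano's inequality give
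\begin{align}
&H(W_\F)=R(\F),\qquad H(X_A)\leq R^*_A,\label{eqn:rates}\\
&H(W_{\SSS_k}|X_{\SSS_k})=0,\qquad k\in\I_K,\label{eqn:decode}\\
&W_{\PP_V}\perp Z_{\PP\setminus\PP_V},\qquad |V|\geq K-T.\label{eqn:secret}
\end{align}

\section{Main Results}

Call a non-empty family $\F\subseteq\SSS_k$ a \textit{$k$-ideal} if $B\in\F$ and $k\in A\subseteq B$ imply $A\in\F$.

\begin{theorem}\label{theorem:general}
Let $\R^*$ and $\R$ be arbitrary rate vectors.

(\textsf{i}) $\R\in\C_{K-1}(\R^*)$ if and only if
\begin{align}
R(\F)\leq R^*(\F)\quad\mbox{for every $k\in\I_K$ and every $k$-ideal $\F$.}\label{eqn:hall}
\end{align}

(\textsf{ii}) Let $d_k=(R_{\{k\}}-R^*_{\{k\}})^+$, and define
\begin{align*}
\tilde R_{\{k\}}=R_{\{k\}}-d_k,\qquad \tilde R_{\{k,l\}}=R_{\{k,l\}}+d_k+d_l,\qquad \tilde R_A=R_A\ \mbox{ for }|A|\geq3.
\end{align*}
Then $\R\in\C_{K-2}(\R^*)$ if and only if $\tilde{\R}$ satisfies (\ref{eqn:hall}).
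\end{theorem}

Both regions are polytopes. To see this in (\textsf{ii}), note that the inequality for $\F=\{\{k\}\}$ always holds. In every other inequality the $d_l$'s have non-negative coefficients, so it is equivalent to finitely many linear ones.

\textit{Example:} let $K=4$, $T=3$, $R^*_{12}=R^*_{23}=R^*_{14}=1$, and let the other entries of $\R^*$ be zero. The code
\begin{align*}
X_{23}=W_{123},\qquad X_{14}=W_{124},\qquad X_{12}=W_{123}\oplus W_{124}
\end{align*}
gives $R_{123}=R_{124}=1$. By (\ref{eqn:hall}), either message coded on its own needs its full rate on the link $\{1,2\}$. Separate coding thus gives only $R_{123}+R_{124}\leq1$, and confidential messages for different groups must in general be mixed.

A rate vector is \textit{symmetric} if $R_A$ depends only on $|A|$, and we then write $R_j$ for the rate at cardinality $j$. With $s=K-T$, define the exchange rates
\begin{align}
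\phi_{i,j}=\begin{cases}
\binom{K-1}{i-1}\big/\binom{K-1}{j-1},& i\leq j,\\[1mm]
\binom{s}{i}\big/\binom{s}{j},& j<i\leq s,\\[1mm]
0,& j<i\mbox{ and } i>s.
\end{cases}\label{eqn:phi}
\end{align}
In particular, $\phi_{j,j+1}=j/(K-j)$ and $\phi_{j+1,j}=(s-j)^+/(j+1)$.

\begin{theorem}\label{theorem:symmetric}
For any $0\leq T\leq K-1$ and symmetric rate vectors $\R^*$ and $\R$, the following are equivalent.

(\textsf{i}) $\R\in\C_T(\R^*)$.

(\textsf{ii}) There are $r_{i,j}\geq0$ such that $\sum_jr_{i,j}\leq R^*_i$ for all $i$, and $R_j\leq\sum_i\phi_{i,j}r_{i,j}$ for all $j$.

(\textsf{iii}) $\sum_ja_jR_j\leq\sum_ja_jR^*_j$ whenever $a_1=1$ and
\begin{align*}
a_{j+1}\in\left\{\frac{(K-T-j)^+}{j+1}\,a_j,\ \frac{K-j}{j}\,a_j\right\},\qquad j=1,\ldots,K-1.
\end{align*}
\end{theorem}

For $T=0$, description (\textsf{ii}) is the theorem of \cite{Tian}, and (\textsf{iii}) corresponds to the bounds in \cite{SalimiPoly,SalimiCut}.

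\textit{Example:} for $K=3$ and $T=1$, the symmetric region is given by
\begin{align*}
2R_1+R_2&\leq 2R^*_1+R^*_2,& 4R_1+2R_2+R_3&\leq4R^*_1+2R^*_2+R^*_3,\\
R_1+2R_2&\leq R^*_1+2R^*_2,& R_1+2R_2+R_3&\leq R^*_1+2R^*_2+R^*_3.
\end{align*}

To state the last result, let $\Gam_N$ be the closure of the set of functions $J\mapsto H(\xi_j:j\in J)$, $J\subseteq\I_N$, where $\xi_1,\ldots,\xi_N$ are random variables on finite alphabets. This \textit{almost entropic region} is a convex cone \cite{ZhangYeung}. Let $\mathcal{H}_N$ be the affine space of real functions $h$ on the subsets of $\I_N$ with $h(\emptyset)=0$ and $h(\I_N)=1$.

\begin{theorem}\label{theorem:entropic}
Let $N\geq2$, $\kappa=2^N+2N+1$ and $\gamma=(N+1)2^N-1$. Suppose $1\leq T\leq K-3$, and either $T\geq\kappa-3$ or $K-T\geq\kappa+\gamma-1$. Then there are an integer rate vector $\R^*$ and an injective affine map $h\mapsto\R(h)$ on $\mathcal{H}_N$ with integer coefficients, both explicit, such that
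\begin{align*}
\R(h)\in\C_T(\R^*)\quad\Longleftrightarrow\quad h\in\Gam_N.
\end{align*}
\end{theorem}

\begin{corollary}
(\textsf{i}) Let $K\geq124$ and $1\leq T\leq K-1$. Then $\C_T(\R^*)$ is a polytope for every $\R^*$ if and only if $T\geq K-2$.

(\textsf{ii}) For every $K\geq25$, some $\C_{K-3}(\R^*)$ is not a polytope.

(\textsf{iii}) No algorithm decides, given $K\geq4$ and rational $\R^*$ and $\R$, whether $\R\in\C_{K-3}(\R^*)$.
\end{corollary}

\begin{IEEEproof}
Mat\'u\v{s} \cite{Matus} proved that $\Gam_4$ is not polyhedral. It is the cone over $\Gam_4\cap\mathcal{H}_4$, so this section is not a polytope. For $N=4$, the last hypothesis of Theorem \ref{theorem:entropic} reads $T\geq22$ or $K-T\geq103$. This gives (\textsf{ii}) and, together with Theorem \ref{theorem:general}, also (\textsf{i}).

Yashfe \cite[Theorem 1]{Yashfe} proved that no algorithm decides, given $N$ and an integer vector, whether the vector lies in $\Gam_N$. The question is trivial unless $N\geq 2$ and the vector is non-zero, monotone, and zero at $\emptyset$. In that case scale it into $\mathcal{H}_N$ and apply Theorem \ref{theorem:entropic} with $K=\kappa$ and $T=K-3$. This gives (\textsf{iii}).
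\end{IEEEproof}

\section{Proof of the Forward Part for Theorems \ref{theorem:general} and \ref{theorem:symmetric}}

By Lemma \ref{lemma:universal} it suffices to code on $p^*$. The first code is a linear form of the superposition scheme in \cite{RomeroISIT,Romero} without rate splitting, with coefficients chosen as in \cite{Koetter}.

\begin{IEEEproof}[Proof of the forward part for Theorem \ref{theorem:general}]
Assume (\ref{eqn:hall}), and fix a field of size $2^b>K$. Let $X_A$ consist of $\lfloor nR^*_A/b\rfloor$ symbols, and $W_B$ of $(\lfloor nR_B/b\rfloor-2^K)^+$ symbols. Send
\begin{align*}
X_A=\sum_{B\supseteq A}\Lambda_{A,B}W_B,
\end{align*}
where the matrices $\Lambda_{A,B}$ are to be chosen. Every user observes a function of its own messages, so there is no leakage.

Treat the matrix entries as indeterminates, and consider the matrix taking $W_{\SSS_k}$ to $X_{\SSS_k}$. Take any non-empty set of its columns, and let $\F$ be the smallest $k$-ideal containing the indices of their messages. The number of these columns is at most
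\begin{align*}
nR(\F)/b-2^K\leq nR^*(\F)/b-2^K\leq\sum_{A\in\F}\lfloor nR^*_A/b\rfloor,
\end{align*}
and the last sum counts the rows in which at least one of them has an indeterminate. By Hall's theorem the columns can be matched to distinct rows, so some minor using all the columns is a non-zero polynomial. The product of these $K$ minors has degree at most $K<2^b$ in each indeterminate, and hence is non-zero at some point of the field. With this choice all users decode, which proves the forward part of (\textsf{i}).

For $T=K-2$, write a message for user $k$ as the sum of $K-1$ shares, uniformly random subject to this sum. Send one share on each link $\{k,l\}$. A coalition not containing $k$ also omits some $l\neq k$, so it misses a share and learns nothing. Thus one unit of rate on all the pairs containing $k$ implies one unit on $\{k\}$. Applying this transfer in the amount $d_k$ for each $k$ shows that $\R\in\C_{K-2}(\tilde{\R})$. If $\tilde{\R}$ satisfies (\ref{eqn:hall}), then $\tilde{\R}\in\C_{K-1}(\R^*)\subseteq\C_{K-2}(\R^*)$, and it follows that $\R\in\C_{K-2}(\R^*)$.
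\end{IEEEproof}

\begin{IEEEproof}[Proof that (\textsf{ii}) implies (\textsf{i}) in Theorem \ref{theorem:symmetric}]
By the cone property, it suffices to convert unit rate at cardinality $i$ into rate $\phi_{i,j}$ at cardinality $j$. We work over a large field of characteristic two.

For $i<j$ we use the code of \cite{Tian}. Each link of cardinality $i$ is divided into $\binom{K-i}{j-i}$ slots, one for each superset of cardinality $j$. A message $W_B$ of $\binom{j-1}{i-1}$ symbols is MDS encoded into one symbol for each $i$-subset of $B$. Every member of $B$ sees $\binom{j-1}{i-1}$ of these symbols and decodes, and no other user sees any. The rate is $\binom{j-1}{i-1}/\binom{K-i}{j-i}=\phi_{i,j}$.

For $j<i\leq s$, divide each link into $\binom{i}{j}$ slots, one for each subset of cardinality $j$. A set $B$ then owns $\binom{K-j}{i-j}$ slots, and a coalition disjoint from $B$ misses at least $m=\binom{s-j}{i-j}$ of them. Let $\Lambda$ be an $m\times\binom{K-j}{i-j}$ matrix in which any $m$ columns are independent. Following \cite{Ozarow}, fill the slots with a uniformly chosen solution $x$ of $\Lambda x=W_B$, independently for different $B$. The members of $B$ see all of $x$. The missed columns have rank $m$, so the symbols seen by the coalition are uniform for every value of $W_B$. The rate is $m/\binom{i}{j}=\binom{s}{i}/\binom{s}{j}$.
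\end{IEEEproof}

\section{Proof of the Converse Part for Theorems \ref{theorem:general} and \ref{theorem:symmetric}}

Both proofs start from the following consequence of (\ref{eqn:rates}) and (\ref{eqn:decode}). For every $k$-ideal $\F$,
\begin{align}
R^*(\F)\geq H(X_\F|Z_{\SSS_k\setminus\F})=H(Z_\F|Z_{\SSS_k\setminus\F}).\label{eqn:start}
\end{align}

\subsection{Arbitrary Rates With $T\geq K-2$}

\begin{IEEEproof}[Proof of the converse part for Theorem \ref{theorem:general}]
Expand the right hand side of (\ref{eqn:start}) by the chain rule, listing $\F$ in order of non-increasing cardinality. The term for $A$ is conditioned on variables $Z_B$ with $B\not\subseteq A$. For the earlier members of $\F$ this follows from the order, and for $B\in\SSS_k\setminus\F$ it holds because $\F$ is a $k$-ideal. The term is therefore at least $H(Z_A|O_A)$, where $O_A=Z_{\PP\setminus\PP_A}$. If $|A|\geq K-T$, then (\ref{eqn:secret}) gives
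\begin{align}
H(Z_A|O_A)\geq H(W_A|O_A)=R_A.\label{eqn:own}
\end{align}
For $T=K-1$ this covers every $A$, which proves (\textsf{i}).

Let $T=K-2$. The case $\F=\{\{k\}\}$ is trivial. Otherwise the list ends with a pair, followed by $\{k\}$. Consider any pair $A=\{k,l\}$ and any $J\subseteq A$. Each user $j\in J$ decodes from $X_{\{j\}}$, $X_A$ and $O_A$, so by (\ref{eqn:secret}),
\begin{align*}
R_A+\sum_{j\in J}R_{\{j\}}=H\big(W_A,(W_{\{j\}})_{j\in J}\,\big|\,O_A\big)\leq H(Z_A|O_A)+\sum_{j\in J}R^*_{\{j\}}.
\end{align*}
Choosing the best $J$ gives $H(Z_A|O_A)\geq\tilde R_A$. The same argument, with $W_{\{k\}}$ joined to $W_A$, $Z_{\{k\}}$ joined to $Z_A$, and $J\subseteq\{l\}$, gives
\begin{align*}
H(Z_A,Z_{\{k\}}|O_A)\geq R_A+R_{\{k\}}+d_l=\tilde R_A+\tilde R_{\{k\}}.
\end{align*}
Use this bound for the last two terms of the expansion taken together, the previous one for the other pairs, and (\ref{eqn:own}) for the larger sets. The result is $R^*(\F)\geq\tilde R(\F)$.
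\end{IEEEproof}

\subsection{An Intermediate Rate Vector}

In the symmetric case we place a vector $\eta$ between $\R^*$ and $\R$. Decodability will compare $\eta$ with $\R^*$, and secrecy will compare $\R$ with $\eta$.

Fix a linear order $\prec$ on $\PP$ in which larger sets come first. Let $\eta_A=H(Z_A|Z_B:B\prec A)$, and let $\eta_j$ be the average of $\eta_A$ over the sets of cardinality $j$.

\begin{lemma}\label{lemma:eta}
If $\R^*$ and $\R\in\C_T(\R^*)$ are symmetric, then
\begin{align}
\sum_{i=1}^{j}\binom{K-1}{i-1}\eta_i&\leq\sum_{i=1}^{j}\binom{K-1}{i-1}R^*_i,&&1\leq j\leq K,\label{eqn:up}\\
\sum_{i=j}^{s}\binom{s}{i}R_i&\leq\sum_{i=j}^{s}\binom{s}{i}\eta_i,&&1\leq j\leq s,\label{eqn:down}\\
R_j&\leq\eta_j,&&s<j\leq K.\label{eqn:top}
\end{align}
\end{lemma}

\begin{IEEEproof}
Apply (\ref{eqn:start}) to $\F=\{A\in\SSS_k:|A|\leq j\}$, and expand in the order $\prec$. The term for $A$ is conditioned only on predecessors of $A$, so $R^*(\F)\geq\sum_{A\in\F}\eta_A$. Averaging over $k$ gives (\ref{eqn:up}).

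Next let $|V|\geq s$ and $\F=\{A\subseteq V:|A|\geq j\}$. By (\ref{eqn:secret}),
\begin{align*}
R(\F)=H(W_\F|Z_{\PP\setminus\PP_V})\leq H(Z_\F|Z_{\PP\setminus\PP_V})\leq\sum_{A\in\F}\eta_A.
\end{align*}
For the last step, expand again in the order $\prec$. A predecessor of $A\in\F$ has at least $j$ elements, so it lies in $\F$ or in $\PP\setminus\PP_V$. The term for $A$ is thus conditioned on all the predecessors of $A$. Averaging over $|V|=s$ gives (\ref{eqn:down}), and averaging over $|V|=j>s$ gives (\ref{eqn:top}).
\end{IEEEproof}

To illustrate, take $K=3$ and $T=1$. Then (\ref{eqn:down}) and (\ref{eqn:top}), followed by (\ref{eqn:up}), give
\begin{align*}
4R_1+2R_2+R_3\leq2(2\eta_1+\eta_2)+\eta_3=3\eta_1+(\eta_1+2\eta_2+\eta_3)\leq4R^*_1+2R^*_2+R^*_3.
\end{align*}
The general proof regroups the terms in the same two ways.

\subsection{Symmetric Rates With Arbitrary $T$}

Call a non-negative vector $(a_1,\ldots,a_K)$ \textit{admissible} if $a_i\geq\phi_{i,i'}a_{i'}$ whenever $|i-i'|=1$, that is, if
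\begin{align}
\frac{(s-j)^+}{j+1}\,a_j\leq a_{j+1}\leq\frac{K-j}{j}\,a_j,\qquad j=1,\ldots,K-1.\label{eqn:admissible}
\end{align}

\begin{IEEEproof}[Proof that (\textsf{i}) implies (\textsf{iii}) in Theorem \ref{theorem:symmetric}]
The vectors in (\textsf{iii}) are admissible. By the left inequality in (\ref{eqn:admissible}), $a_j/\binom{s}{j}$ is non-decreasing for $1\leq j\leq s$. Hence $\sum_ja_jR_j\leq\sum_ja_j\eta_j$ is a non-negative combination of (\ref{eqn:down}) and (\ref{eqn:top}). By the right inequality, $a_j/\binom{K-1}{j-1}$ is non-increasing. Hence $\sum_ja_j\eta_j\leq\sum_ja_jR^*_j$ is a non-negative combination of (\ref{eqn:up}).
\end{IEEEproof}

\begin{IEEEproof}[Proof that (\textsf{iii}) implies (\textsf{ii}) in Theorem \ref{theorem:symmetric}]
An admissible vector has the form $a_1(1,\rho_1,\rho_1\rho_2,\ldots)$, with each $\rho_j$ in the interval given by (\ref{eqn:admissible}). This expression is affine in each $\rho_j$, so the inequality in (\textsf{iii}) extends to all admissible vectors.

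The vectors $(R_1,\ldots,R_K)$ satisfying (\textsf{ii}) form a compact convex set, which is closed under decreasing coordinates within the non-negative orthant. If $\R$ lies outside it, there are thus $\lambda_j\geq0$ such that
\begin{align}
\sum_j\lambda_jR_j>\sum_ia_iR^*_i,\qquad\mbox{where }a_i=\max_j\phi_{i,j}\lambda_j\geq\lambda_i.\label{eqn:separate}
\end{align}
By (\ref{eqn:phi}), $\phi_{i,j}$ is the product of the exchange rates of the unit steps from $i$ to $j$. Moreover, $\phi_{i,i'}\phi_{i',i}\leq1$ when $|i-i'|=1$. For such $i$ and $i'$, the product $\phi_{i,i'}\phi_{i',j}$ equals either $\phi_{i,j}$ or $\phi_{i,i'}\phi_{i',i}\phi_{i,j}$, and so it is at most $\phi_{i,j}$. The vector $(a_i)$ is therefore admissible. This gives $\sum_j\lambda_jR_j\leq\sum_ja_jR_j\leq\sum_ja_jR^*_j$, which contradicts (\ref{eqn:separate}).
\end{IEEEproof}

\section{Proof of Theorem \ref{theorem:entropic}}

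We first build a network on $\kappa$ users in which secrecy is required only against the complements of certain triples, and prove a forward part and a converse part for it. We then add links that take care of all the other coalitions.

\subsection{The Core Network}

Throughout this section $j\in\I_N$, $i\in\{0\}\cup\I_N$, and $S$ is a proper subset of $\I_N$, possibly empty. Let $S^+=S\cup\{0\}$. The \textit{core users} are $o$, the $u_j$'s, the $v_i$'s and the $t_S$'s, and there are $\kappa$ of them. For $h\in\mathcal{H}_N$ and $j\notin S$, write
\begin{align*}
J=\I_N\setminus(S\cup\{j\}),\qquad \alpha_{j,S}=h(J\cup\{j\})-h(J).
\end{align*}
The core messages and links are listed below. A double index $(i,S)$ ranges over $i\in S^+$, and a double index $(j,S)$ over $j\notin S$.
\begin{center}
\begin{tabular}{llc|llc}
\hline
message & users & rate & link & users & capacity\\
\hline
$M_j$ & $\{o,u_j\}$ & $1$ & $F_i$ & $\{o,v_i\}$ & $1$\\
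$D_{i,S}$ & $\{v_i,t_S\}$ & $1$ & $G_S$ & $\{o,t_S\}$ & $|S|+1$\\
$E_{j,S}$ & $\{o,u_j,t_S\}$ & $\alpha_{j,S}$ & $C_{j,S}$ & $\{o,u_j,t_S\}$ & $1$\\
 & & & $L_{j,S}$ & $\{u_j,t_S\}$ & $\gamma$\\
 & & & private links & $\{u_j\}$, $\{v_i\}$ & $\gamma$\\
\hline
\end{tabular}
\end{center}
A message or link is \textit{inside} a set $V$ if all its users belong to $V$, and \textit{outside} $V$ otherwise. The following triples are called \textit{critical}.
\begin{center}
\begin{tabular}{clll}
\hline
type & triple & messages inside & non-private links inside\\
\hline
1 & $\{o,u_j,v_j\}$ & $M_j$ & $F_j$\\
2 & $\{o,v_i,t_S\}$, $i\in S^+$ & $D_{i,S}$ & $F_i,\ G_S$\\
3 & $\{o,u_j,t_S\}$, $j\notin S$ & $M_j,\ E_{j,S}$ & $G_S,\ C_{j,S},\ L_{j,S}$\\
\hline
\end{tabular}
\end{center}
There are $N+(N+1)(2^N-1)=\gamma$ critical triples, and equally many messages. Every core message and link is inside some critical triple.

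The role of the messages $D_{i,S}$ is to force $G_S$ to act as a mask on all the links $F_i$, $i\in S^+$. Hiding the single link $G_S$ then has the effect of hiding this whole set of links, although they lie in no common triple.

\subsection{The Forward Part for the Core Network}

We use the following standard fact on privacy amplification \cite{Bennett,Csiszar}. Let $(\xi^\nu,\zeta^\nu)$ be $\nu$ independent copies of a pair $(\xi,\zeta)$ on finite alphabets. Let $f$ be a uniformly random function into $\{0,1\}^\ell$, where $\ell\leq\nu(H(\xi|\zeta)-\epsilon)$ for a fixed $\epsilon>0$. Then the expectation over $f$ of $\ell-H(f(\xi^\nu)|\zeta^\nu)$ is $o(\nu)$.

\begin{lemma}\label{lemma:coreforward}
If $h\in\Gam_N\cap\mathcal{H}_N$, then there are sequences of codes on the core network with vanishing error probability, at most $n$ bits per message, and rates arbitrarily close to those listed, with the following property. For every critical triple $V$, the mutual information between the messages inside $V$ and the links outside $V$, given the messages outside $V$, is $o(n)$.
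\end{lemma}

\begin{IEEEproof}
Fix $\epsilon>0$, and choose $\xi_1,\ldots,\xi_N$ whose joint entropies are all within $\epsilon$ of $h$. Let
\begin{align*}
\nu=\lfloor n/(1+2\epsilon)\rfloor,\qquad \ell_{j,S}=\lfloor\nu(\alpha_{j,S}-3\epsilon)^+\rfloor\leq n.
\end{align*}
The encoder privately draws $\nu$ independent copies $\xi^\nu$ of $(\xi_1,\ldots,\xi_N)$. By the source coding theorem, $\xi^\nu$ can be recovered with vanishing error probability from an $n$-bit function $Q$ of it.

There are functions $f_j$ into $\{0,1\}^n$ such that, for all $S\not\ni j$,
\begin{align}
\ell_{j,S}-H\big(\mbox{first $\ell_{j,S}$ bits of }f_j(\xi_j^\nu)\,\big|\,\xi_J^\nu\big)=o(n).\label{eqn:hash}
\end{align}
Indeed $H(\xi_j|\xi_J)\geq\alpha_{j,S}-2\epsilon$, so for a random $f_j$ the sum over $S$ of these non-negative quantities has expectation $o(n)$.

The messages $M_j$ and $D_{i,S}$ have $n$ bits, and $E_{j,S}$ has $\ell_{j,S}$ bits. Addition is modulo two. The encoder draws independent uniform $n$-bit strings $G_{i,S}$, and independent $n$-bit strings $P_{j,S}$ whose first $\ell_{j,S}$ bits are zero and whose other bits are uniform. It sends $G_S=(G_{i,S})_{i\in S^+}$ and
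\begin{align*}
F_0=Q+\sum_SG_{0,S},\qquad F_j=M_j+f_j(\xi_j^\nu)+\sum_{S\ni j}G_{j,S}+\sum_{S\not\ni j}P_{j,S}.
\end{align*}
The link $C_{j,S}$ carries $E_{j,S}$ and the last $n-\ell_{j,S}$ bits of $P_{j,S}$. For each $S$, the strings $L_{j,S}$, $j\notin S$, are uniformly random shares with sum $(D_{i,S}+G_{i,S})_{i\in S^+}$. The private link of $u_j$ carries $M_j$, and that of $v_i$ carries all the $D_{i,S}$'s.

The capacities are respected. User $o$ recovers $Q$, then $\xi^\nu$, and then every $M_j$. User $t_S$ adds up its shares and removes $G_S$. All other demands are met directly. It remains to bound the leakage.

For type 1, no outside link involves $M_j$. For type 2, the outside links depend on $D_{i,S}$ and $G_{i,S}$ only through their sum. In both cases there is no leakage.

For type 3, the share $L_{j,S}$ is inside. The other shares for this $S$ are then independent of the messages, of $\xi^\nu$, of the $G$'s and $P$'s, and of the sharings for the sets $S'\neq S$, so they may be dropped. After this, each $G_{i,S}$ appears outside only in $F_i$. The links $F_i$, $i\in S^+$, are thus uniform and independent of the messages and the remaining outside links, and may be dropped as well.

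Let $\Xi$ consist of $\xi_J^\nu$, the outside messages, all the $P$'s other than $P_{j,S}$, and the strings $G_{S'}$ and the sharing randomness for $S'\neq S$. Every remaining outside link other than $F_j$ is a function of $\Xi$. The link $F_j$ is $M_j+f_j(\xi_j^\nu)+P_{j,S}$ plus a function of $\Xi$. The leakage is therefore at most
\begin{align*}
I\big(M_j,E_{j,S};M_j+f_j(\xi_j^\nu)+P_{j,S}\,\big|\,\Xi\big)=n-H\big(f_j(\xi_j^\nu)+P_{j,S}\,\big|\,\xi_J^\nu\big),
\end{align*}
which is the quantity in (\ref{eqn:hash}). Finally, the rate of $E_{j,S}$ tends to $\alpha_{j,S}$ as $\epsilon\rightarrow0$.
\end{IEEEproof}

\subsection{The Converse Part for the Core Network}

We return to limits of normalized entropies. To allow for the links that will be added, the next lemma includes an arbitrary extra variable $\Theta$.

\begin{lemma}\label{lemma:coreconverse}
Let $h\in\mathcal{H}_N$, and consider independent core messages, core links, and $\Theta$, with the listed rates and capacities. Suppose each core user can decode from its core links together with $\Theta$. Suppose also that, for each critical triple, the messages inside it are independent of the collection formed by $\Theta$ and all the messages and links outside it. Then $h\in\Gam_N$.
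\end{lemma}

\begin{IEEEproof}
Let $\Omega$ be the collection of $\Theta$, the core messages, and the non-private core links. The three types of triples give
\begin{align}
M_j&\perp\Omega\setminus\{M_j,F_j\},\label{eqn:t1}\\
D_{i,S}&\perp\Omega\setminus\{D_{i,S},F_i,G_S\},\label{eqn:t2}\\
(M_j,E_{j,S})&\perp\Omega\setminus\{M_j,E_{j,S},G_S,C_{j,S},L_{j,S}\}.\label{eqn:t3}
\end{align}

\textit{Step 1: two kinds of links act as masks.} User $o$ decodes $M_j$ from $F_j$ and $\Omega\setminus\{M_j,F_j\}$. By (\ref{eqn:t1}), the conditional entropy of $F_j$ given this collection is at least $1$. Since $H(F_j)\leq1$,
\begin{align}
F_j\perp\Omega\setminus\{M_j,F_j\},\qquad j\in\I_N.\label{eqn:maskF}
\end{align}
Let $\Omega_S$ be obtained from $\Omega$ by removing $G_S$, and $F_i$ and $D_{i,S}$ for all $i\in S^+$. The chain rule and (\ref{eqn:t2}) give $H((D_{i,S})_{i\in S^+}|\Omega_S)=|S|+1$. User $t_S$ decodes these messages from $G_S$ and $\Omega_S$, and $H(G_S)\leq|S|+1$. Hence
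\begin{align}
G_S\perp\Omega_S.\label{eqn:maskG}
\end{align}

\textit{Step 2: lower bounds on conditional entropies.} Let $\Psi$ consist of $F_1,\ldots,F_N$, all the $G_S$'s, all the $C_{j,S}$'s, and $\Theta$. Note that $F_0$ is left out. Let $E$ be the collection of all the $E_{j,S}$'s, and write $M_J=(M_{j'}:j'\in J)$. We claim that
\begin{align}
H(M_j,E_{j,S}\,|\,M_J,E\setminus\{E_{j,S}\},\Psi)\geq\alpha_{j,S}.\label{eqn:lower}
\end{align}
First remove $C_{j,S}$, $G_S$ and the $F_i$'s with $i\in S$ from the conditioning. By (\ref{eqn:t3}), the conditional entropy is then $1+\alpha_{j,S}$. Restoring $C_{j,S}$ lowers it by at most $1$. Restoring $G_S$ next leaves it unchanged by (\ref{eqn:maskG}), since all the other variables present belong to $\Omega_S$. Restoring the $F_i$'s one at a time leaves it unchanged by (\ref{eqn:maskF}), since no $M_i$ with $i\in S$ is present. This proves (\ref{eqn:lower}).

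\textit{Step 3: the lower bounds are tight.} Take an ordering $j_1,\ldots,j_N$ of $\I_N$. Let $S_r=\{j_{r+1},\ldots,j_N\}$ and $E_r=E_{j_r,S_r}$, and let $E^\circ=E\setminus\{E_1,\ldots,E_N\}$. User $o$ decodes $M_{\I_N}$ and $E$ from $\Psi$ and $F_0$, so
\begin{align*}
1\geq H(M_{\I_N},E|\Psi)
&\geq H(E^\circ|\Psi)+\sum_{r=1}^NH\big(M_{j_r},E_r\,\big|\,M_{j_1},\ldots,M_{j_{r-1}},E\setminus\{E_r\},\Psi\big)\\
&\geq H(E^\circ|\Psi)+\sum_{r=1}^N\alpha_{j_r,S_r}=H(E^\circ|\Psi)+1,
\end{align*}
where the last sum telescopes to $h(\I_N)$. Thus $H(E^\circ|\Psi)=0$, and (\ref{eqn:lower}) is an equality for each $(j_r,S_r)$.

Every pair $(j,S)$ occurs in some ordering and, since $N\geq2$, is absent from another. It follows that $H(E|\Psi)=0$, and that $H(M_j|M_J,\Psi)=\alpha_{j,S}$ for all $(j,S)$. Summing these increments gives $h(J)=H(M_J|\Psi)$ for every $J\subseteq\I_N$.

At each finite block length, the function on the right is a non-negative combination of entropy functions, one for each value of $\Psi$. Since $\Gam_N$ is a closed convex cone, the limit $h$ belongs to it.
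\end{IEEEproof}

\subsection{Accounting for All Coalitions}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:entropic}]
We place the core users in $\I_K$, and enlarge the user set $A$ of each core message or link to a set $A'$ by adding non-core users only. We also assign to each critical triple $V$ a coalition $U_V$, in such a way that
\begin{align}
|U_V|=T,\qquad\mbox{and}\qquad U_V\cap A'\neq\emptyset\ \Longleftrightarrow\ A\not\subseteq V.\label{eqn:embed}
\end{align}
If $T\geq\kappa-3$, choose a set $\Pi$ of $T+3$ users containing the core, and let $A'=A$ and $U_V=\Pi\setminus V$. Otherwise $K\geq\kappa+\gamma+T-1$. In this case choose distinct non-core users $e_V$, one for each critical triple, and a set $\Pi$ of $T-1$ further non-core users. Let $A'=A\cup\{e_V:A\not\subseteq V\}$ and $U_V=\Pi\cup\{e_V\}$. In both cases (\ref{eqn:embed}) holds.

Call a coalition \textit{ordinary} if it is not one of the $U_V$'s. If $U$ is ordinary, then $\I_K\setminus U$ meets every $U_V$, because $|U|\leq|U_V|$. In particular $\I_K\setminus U$ is none of the sets $A'$, since each of these avoids some $U_V$.

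Let $\R(h)$ give each set $A'$ the rate of the core message for $A$, if there is one. Let $\R^*$ likewise give it the capacity of the core link for $A$. In addition, $\R^*$ assigns capacity $\gamma$ to $\I_K\setminus U$ for every ordinary $U$, and, in the second case, to every $\{e_V\}$. All other entries of both vectors are zero. The vector $\R^*$ does not depend on $h$, and the map $h\mapsto\R(h)$ is affine and injective.

Suppose $\R(h)\in\C_T(\R^*)$. Let $\Theta$ consist of the links $\I_K\setminus U$ for all ordinary $U$. A core user sees only core links and parts of $\Theta$. By (\ref{eqn:embed}), the coalition $U_V$ sees $\Theta$ and all core links outside $V$, and its own core messages are exactly those outside $V$. Thus (\ref{eqn:rates})--(\ref{eqn:secret}) give the hypotheses of Lemma \ref{lemma:coreconverse}, and $h\in\Gam_N$.

Conversely, suppose $h\in\Gam_N$. For each message, with user set $A'$, and each ordinary $U$ disjoint from $A'$, draw an independent uniform key as long as the message. Send it on the link $\I_K\setminus U$, which all of $A'$ can see. Add to each message all of its keys, and apply the code of Lemma \ref{lemma:coreforward} to the resulting ciphertexts. Each $e_V$, if present, receives its own messages on its private link. There are $\gamma$ messages of at most $n$ bits, so the capacities suffice and all users decode.

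An ordinary coalition $U$ does not see the link $\I_K\setminus U$. That link holds an independent key for every message not addressed to $U$, so the leakage to $U$ is zero. For a coalition $U_V$ we may reveal all the keys. The ciphertexts are independent, uniform, and independent of the keys, so by (\ref{eqn:embed}) the leakage is at most the $o(n)$ quantity in Lemma \ref{lemma:coreforward}. Since $\C_{p^*,T}$ is closed, it contains $\R(h)$, and Lemma \ref{lemma:universal} completes the proof.
\end{IEEEproof}

\section{Conclusion}

We determined the latent capacity region with confidential messages for arbitrary rates when $T\geq K-2$, and for symmetric rates at every $T$. When all other users may collude, superposition is the only transfer needed. Lowering $T$ by one adds a single secret sharing operation for each user. Lowering it once more produces, for large $K$, regions at least as complicated as the almost entropic cones.

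We have not tried to minimize the constants $25$ and $124$. It would be interesting to find the least $K$ for which $\C_{K-3}(\R^*)$ can fail to be a polytope. The smallest case with secrecy not covered by Theorem \ref{theorem:general} is $K=4$, $T=1$.

\appendix[Proof of Lemma \ref{lemma:universal}]

Sending each message on its own link achieves $\R^*$ on $p^*$ without leakage, so $\C_T(\R^*)\subseteq\C_{p^*,T}$.

For the other inclusion, let $\R^*\in\C_{p,T}$ and $\R\in\C_{p^*,T}$. Take an inner code of length $n$ for $\R^*$ on $p$, with message lengths $m_A$. Let $n'\leq n$ be the largest integer with $\lfloor n'R^*_A\rfloor\leq m_A$ for all $A$, so that $n'/n\rightarrow1$. Take an outer code of length $n'$ for $\R$ on $p^*$, with messages $W$, and extend each of its outputs $X_A$ by zeros to $m_A$ bits.

Let $P=(P_A)$ be a uniform string of the same total length, independent of $(W,X)$, and for the moment known to everyone. Give the inner encoder the messages $M_A=X_A\oplus P_A$. They are independent and uniform, and $M$ together with the channel outputs is independent of $(W,X)$. Each user applies the inner decoder, removes $P$, and applies the outer decoder. The error probability is at most the sum of those of the two codes.

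Fix a coalition $U$, and let the subscripts ``in'' and ``out'' stand for $\SSS_U$ and $\PP\setminus\SSS_U$. Then
\begin{align*}
I(W_{\rm out};Y^n_U|W_{\rm in},P)
&=I(W_{\rm out};Y^n_U,P|W_{\rm in})\\
&\stackrel{(a)}{\leq}I(W_{\rm out};X_{\rm in}|W_{\rm in})+I(W_{\rm out};Y^n_U,M_{\rm in},P_{\rm out}|W_{\rm in},X_{\rm in})\\
&\stackrel{(b)}{\leq}I(W_{\rm out};X_{\rm in}|W_{\rm in})+H(P_{\rm out})-H(P_{\rm out}|W,X,Y^n_U,M_{\rm in})\\
&\stackrel{(c)}{=}I(W_{\rm out};X_{\rm in}|W_{\rm in})+I(M_{\rm out};Y^n_U|M_{\rm in}).
\end{align*}
In (a), $P_{\rm in}$ and $M_{\rm in}$ determine each other given $X_{\rm in}$. In (b), $(Y^n_U,M_{\rm in})$ is independent of $(W,X)$, and conditioning reduces entropy. In (c), $P_{\rm out}$ and $M_{\rm out}$ are both uniform and determine each other given $X$, while $(M,Y_U^n)$ is independent of $(W,X)$.

The last line is the sum of the outer and inner leakages, and is $o(n)$. Hence the error probability plus $1/n$ times the total leakage to all coalitions, averaged over $P$, tends to zero. Fixing for each $n$ a value of $P$ that does at least as well as this average gives $\R\in\C_{p,T}$.\hfill$\blacksquare$

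\end{document}
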